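# FedKrig: learning aggregation weights from stale client updates in federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients participate at different rates, the guarantees of FedAvg, FedVARP, and FedStale multiply the length of training by the waiting time for rare clients. These methods use a stale update, if at all, as a substitute for a missing gradient, a role in which it ages. We show that stale updates also carry information that does not age: they reveal how the clients' objectives are related. We introduce FedKrig, which uses the Gram matrix of stale updates to weight the fresh ones. We describe data heterogeneity by an arbitrary matrix $\Sigma$, unknown to the server, and prove three results for smooth non-convex objectives with stochastic gradients: *i)* for every $\Sigma$ and every participation law, the leading term of FedKrig's round complexity is optimal, even among algorithms that know both; *ii)* learning a structure of rank $r$ requires waiting for all clients only $\tilde O(r)$ times; *iii)* this number of waits is necessary, up to logarithms. In particular, if client data are unknown mixtures of $r$ distributions that the frequent clients span, the least participating client contributes only an additive cost.

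## 1 Introduction

In federated learning (FL), a server trains a model on data that remain with the clients [2]. The clients differ in their data and in how often they are available. Averaging the updates that happen to arrive favors the frequent clients. Dividing each update by its participation probability $p_i$ removes this bias but inflates the variance [5].

A common remedy is to store the last update of each client and reuse it while that client is absent [3, 4]. Rodio and Neglia [1] studied this remedy under heterogeneous participation. Their algorithm, FedStale, discounts stale updates by a factor $\beta$, and their upper and lower bounds both degrade with the smallest probability $p_{\min}$.

They also point out two difficulties. First, the best $\beta$ depends on heterogeneity parameters that the server does not know. Second, their upper bound diverges as $p_{\min}\to0$, although a missing client is harmless when all objectives coincide.

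The second difficulty extends well beyond identical objectives. Under label skew, for example, client gradients can be far apart and still satisfy exact linear relations. A rare client is then redundant in principle. However, the server does not know the relations, and it can check them only when that client appears. We therefore ask:

*1) For which data and participation patterns does a rare client really limit the speed of training?*

*2) Can a server that knows neither pattern train as fast as one that knows both?*

**Our contributions.**

1) We determine the optimal round complexity for every heterogeneity matrix $\Sigma$ and every participation law. For small $\epsilon$, it is $L\Delta/\epsilon^2$ times an explicit waiting time $\tau_\Sigma$, up to universal constants in the bound and in the accuracy.

2) We propose FedKrig, which attains this complexity, plus additive terms, without knowing $\Sigma$ or the $p_i$. It needs no separation, identifiability, or conditioning assumption. For a structure of rank $r$, it waits for the whole population $\tilde O(r)$ times.

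3) We prove that $\tilde\Omega(r)$ such waits are unavoidable, even on instances where an informed server would never need the rare clients.

Section 2 sets up the problem, and Section 3 presents the algorithm and related work. Section 4 states the guarantees, Section 5 applies them to two regimes, and Section 6 concludes. The Appendix outlines the proofs, and the supplementary material gives them in full.

## 2 Problem Definition and Background

There are $N$ clients with objectives $F_i:\mathbb R^d\to\mathbb R$. The goal is a point $w$ with $\|\nabla F(w)\|\le\epsilon$, where $F=\frac1N\sum_iF_i$. In round $t$, the server broadcasts a model, and each client in a random set $\mathcal S^{(t)}$ returns one stochastic gradient at that model. We write
$$J(w)=[\nabla F_1(w),\dots,\nabla F_N(w)],\qquad u=\mathbf 1/N,\qquad P=\operatorname{diag}(p),$$
so that $\nabla F=Ju$. Throughout, $L$ is the smoothness constant, $\Delta$ bounds the initial gap, and $\sigma^2$ bounds the gradient variance.

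For this protocol, and for any $\beta$, the number of rounds required by the FedStale bound [1, Theorem 1] is at least of order
$$\frac{L\Delta\sigma^2}{\epsilon^4}\cdot\frac1{N^2}\sum_i\frac{1-p_i}{p_i}.\tag{1}$$

**Data heterogeneity.** Let $\Sigma\succeq0$ be an $N\times N$ matrix with $\Sigma\mathbf 1=0$ such that
$$\Big\|\sum_iv_i\big(\nabla F_i(w)-\nabla F(w)\big)\Big\|^2\le v^\top\Sigma v\qquad\text{for all }v,w.\tag{2}$$
The usual condition $\|\nabla F_i-\nabla F\|\le\sigma_g$ implies (2) with $\Sigma=N\sigma_g^2(I-\mathbf 1u^\top)$. Thus (2) excludes no instance considered in [1].

The matrix can also record structure that a scalar cannot. Suppose that $F_i=\sum_{c=1}^r\pi_{ic}\Phi_c$ for probability vectors $\pi_i$ with mean $\bar\pi$, and that $\|\nabla\Phi_c-\nabla F\|\le\sigma_g$. This *mixture model* [6] covers the population objectives of clustered clients and of label skew [7]. By Cauchy–Schwarz, (2) holds with
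$$\Sigma_{ij}=r\sigma_g^2\,\langle\pi_i-\bar\pi,\pi_j-\bar\pi\rangle,\tag{3}$$
a matrix of rank less than $r$.

**Waiting times.** In a *poll*, the server broadcasts the same model for several rounds. The outcome is a pair $(n,X)$, where $n_i$ counts the reports of client $i$ and column $i$ of $X$ is their average (zero if $n_i=0$).

A server that knows $\Sigma$ can estimate $\nabla F$ by $X\lambda$ with mean squared error at most
$$R_\Sigma(n)=\min_{\mathbf 1^\top\lambda=1}\Big\{\lambda^\top\Sigma\lambda+\sigma^2\sum_i\frac{\lambda_i^2}{n_i}\Big\}.$$
Here $0/0=0$ and $a/0=\infty$ for $a>0$. This is the kriging variance of spatial statistics [13]. The uniform weights $\lambda=u$ give
$$R_{\rm all}(n)=\frac{\sigma^2}{N^2}\sum_i\frac1{n_i}\ \ge\ R_\Sigma(n),$$
which is infinite until every client has reported. If $n^{(t)}$ denotes the counts after $t$ rounds, we define
$$\tau_\Sigma(\epsilon)=\mathbb E\min\{t:R_\Sigma(n^{(t)})\le\epsilon^2\},\qquad \tau_{\rm all}(\epsilon)=\mathbb E\min\{t:R_{\rm all}(n^{(t)})\le\epsilon^2\}.$$
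These are the costs of one gradient estimate with and without knowledge of the structure. We always have $\tau_{\rm all}\ge1/p_{\min}$, whereas $\tau_\Sigma$ can stay bounded as $p_{\min}\to0$.

## 3 The FedKrig Algorithm

### 3.1 A motivating example

Let clients 1 and 2 always participate. Let client 3 be rare, with $F_3=\alpha F_1+(1-\alpha)F_2$ for an unknown $\alpha$. Then
$$F=\tfrac{1+\alpha}3F_1+\tfrac{2-\alpha}3F_2 .$$
An update from client 3 soon becomes a poor estimate of $\nabla F_3$. Yet one exact update, taken where $\nabla F_1\ne\nabla F_2$, determines $\alpha$ for the rest of training.

Three obstacles arise in general. The gradients may nearly agree wherever the rare client has been seen and separate later, so the coefficients may be impossible to learn in advance. All gradients are noisy, including those used as regressors. Finally, the trajectory depends on the learned weights, so errors can steer the model toward points where those errors matter most.

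### 3.2 Stale updates determine the weights

FedKrig occasionally performs an *audit*, which is a poll that waits for all clients. It keeps the matrix $C=\sum X^\top X$, summed over past audits. Given fresh counts $n$ and a parameter $m$, it solves
$$V_C(n)=\min_{\lambda\in\mathbb R^N}\Big\{(\lambda-u)^\top C(\lambda-u)+m\sigma^2\sum_i\frac{\lambda_i^2}{n_i}\Big\}.\tag{4}$$
The minimizer $\lambda_C(n)$ is supported on the set $S$ of clients that reported. It is the low-variance combination of those clients that best reproduces the global gradient on the stale data.

To decide when the stale data are insufficient, FedKrig uses
$$H_C(n)=\big(C_{SS}+m\sigma^2\operatorname{diag}(1/n_i)_{i\in S}\big)^{-1},$$
padded with zeros outside $S$. A large value of $\operatorname{tr}(XH_CX^\top)$ means that the available clients show a pattern absent from past audits. Computing it does not require the missing clients.

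> **Algorithm 1: FedKrig.**
> **Input:** $w_1$, $\delta$, and integers $M,\tau,m$.
> Set $C_1=0$, $b=\lceil N/m\rceil$, $Q=\lceil20000\log(20M)\rceil$, and $q=\min\{1,40m/\sqrt M\}$.
>
> For $k=1,\dots,M$:
>
> 1. **Test.** With probability $q$, run $Q$ polls of $b\tau$ rounds each at $w_k$. Raise an alarm if more than $Q/100$ of them have $\operatorname{tr}(XH_{C_k}(n/b)X^\top)>400$.
> 2. **Audit.** If there is an alarm, or an independent coin of bias $\min\{1,m/M\}$ lands heads, start a new poll at $w_k$. Stop once it has lasted at least $N\tau$ rounds and $R_{\rm all}(n)\le\delta^2$. Set $g_k=Xu$ and $C_{k+1}=C_k+X^\top X$.
> 3. **Ordinary step.** If there is no audit, run a new poll of $\tau$ rounds at $w_k$. Set $g_k=X\lambda_{C_k}(n)$ and $C_{k+1}=C_k$.
> 4. Set $w_{k+1}=w_k-\frac\delta L\,g_k/\|g_k\|$, with no move if $g_k=0$.
>
> **Output:** $\hat w$, drawn uniformly from $w_1,\dots,w_M$.

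**Requirements.** Clients are stateless and send only gradients. Between polls, the server keeps the model and one $N\times N$ matrix. It uses $L$, $\Delta$, and $\sigma$, and never estimates the $p_i$. Corollary 2 removes the need to choose $\tau$ and $m$.

### 3.3 Comparison to related work

**Stale updates as substitutes.** MIFA [4], FedVARP [3], and FedStale [1] replace a missing update by an old one, and Zhang et al. [9] adapt the coefficient $\beta$ to each client. The long-run weight of each client in the objective stays fixed, so the noise of a rare client is not averaged out by the others.

**Borrowing from other clients.** ClusterFedVARP [3] shares memory within given clusters, and friend substitution [11] replaces an absent client by a similar one. FedSteer [10], which corrects stale gradients through projections and caching, is closest in spirit. MeritFed [12] optimizes aggregation weights by consulting the target's validation loss at every step. To our knowledge, no earlier method is shown to match the informed minimax rate while consulting rare clients a number of times governed by the rank.

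**Optimal methods without structure.** For arbitrary heterogeneity and fixed computation times, Malenia SGD [8] is optimal. It pays the analogue of $\tau_{\rm all}$ at every step. Our audits use its stopping rule.

**Techniques.** The test adapts selective sampling [14]. The analysis uses a ridge regression identity [15], the log-determinant potential [16], and the descent inequality for normalized gradients [17]. The lower bounds build on the chains of [18, 19]. Hiding each link in dense perturbations also appears in the finite-sum lower bound of [20].

## 4 Convergence Analysis

**Assumption 1 ($L$-smoothness).** Each $F_i$ is differentiable, $F$ is $L$-smooth, and $F(w_1)-\inf F\le\Delta$.

**Assumption 2 (Gradient noise).** Each report is unbiased and has variance at most $\sigma^2>0$. The underlying samples are independent across clients and rounds, and independent of participation.

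**Assumption 3 (Heterogeneity matrix).** Inequality (2) holds.

**Assumption 4 (Participation).** The sets $\mathcal S^{(t)}$ are i.i.d., with $\mathbb P(i\in\mathcal S^{(t)})=p_i>0$. Clients may be correlated within a round.

**Theorem 1 (Convergence of FedKrig, upper bound).** *Under Assumptions 1–4, let $\delta=10^{-5}\epsilon$ and $M=\lceil L\Delta/\delta^2\rceil$. Choose $\tau\ge20\,\tau_\Sigma(\delta)$ and $m\ge400\gamma$, where*
$$\gamma=\log\det\Big(I+\frac{\tau}{\sigma^2}P^{1/2}\Sigma P^{1/2}\Big)+\log\Big(e+\frac{9NM^2\delta^2\tau}{\sigma^2}\Big).$$
*Then $\|\nabla F(\hat w)\|\le\epsilon$ with probability at least $9/10$. The expected number of audits is at most $2m$, and the number $T$ of rounds satisfies*
$$\mathbb ET\le\underbrace{O(M\tau)}_{\text{informed rate}}+\underbrace{O\big(m\,\tau_{\rm all}(\delta)\big)}_{\text{waiting for all clients}}+\underbrace{O\big((N+m)^2\log^2(2M)\,\tau\big)}_{\text{monitoring}}.\tag{5}$$
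*All constants are universal.*

With the smallest admissible parameters, the first term has order $(L\Delta/\epsilon^2)\,\tau_\Sigma(\delta)$. The other two depend on $L\Delta$ only through logarithms. If $\Sigma$ has rank $r$, its log-determinant is at most $r\log(1+\tau\operatorname{tr}\Sigma/\sigma^2)$, so $m=\tilde O(r)$. Small eigenvalues contribute little, so approximate low rank is covered too.

**Corollary 2 (No tuning).** *Let $W\ge2$ be the bound (5) for the smallest admissible $\tau$ and $m$. An algorithm given only $L,\Delta,\sigma,\epsilon$ finds a $2\epsilon$-stationary point with probability at least $0.99$, in $O(W\log^4W)$ expected rounds.*

The next two theorems show that the first two terms of (5) are necessary. They apply to all randomized algorithms in the protocol of Section 2, in sufficiently high dimension. Both hold for every participation law satisfying Assumption 4, with one universal constant $c$.

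**Theorem 3 (Lower bound, known structure).** *Fix any $\Sigma\succeq0$ with $\Sigma\mathbf 1=0$, and let $K=\lfloor L\Delta/(c\epsilon^2)\rfloor$. Consider an algorithm that knows $\Sigma$ and the participation law, and runs for*
$$T<\tfrac14K\,\tau_\Sigma(c\epsilon)$$
*rounds. On some instance satisfying Assumptions 1–3, its output has $\|\nabla F\|>\epsilon$ with probability at least $1/3$.*

**Theorem 4 (Lower bound, unknown structure).** *Fix $r\ge1$ and let*
$$K=\Big\lfloor\frac1c\min\Big\{\frac{L\Delta}{\epsilon^2},\ \frac r{\log(2r\,\tau_{\rm all}(c\epsilon))}\Big\}\Big\rfloor .$$
*Any algorithm that runs for $T<\frac14K\,\tau_{\rm all}(c\epsilon)$ rounds fails with probability at least $1/3$ on some instance satisfying Assumptions 1–3 with a matrix $\hat\Sigma$ of rank at most $r$ and trace $O(rN^3\epsilon^2)$.*

*If $N_0\ge2r+2$ clients always participate, the instance can also be chosen so that, for all $\eta>0$,*
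$$\tau_{\hat\Sigma}(\eta)\le1+\frac{11\sigma^2}{N_0\eta^2}.$$

In the last case, an informed server could ignore every rare client, while an uninformed one must wait for them $\tilde\Omega(r)$ times. By Markov's inequality, both theorems also bound the expected number of rounds of any algorithm with success probability $9/10$, up to a constant.

### 4.1 Finding the optimal weights

Call $\lambda$ *exact* if $\mathbf 1^\top\lambda=1$ and $\Sigma\lambda=0$. Exact weights satisfy $\sum_i\lambda_i\nabla F_i=\nabla F$, and $u$ is always exact. Define
$$v(\lambda)=\sum_i\frac{\lambda_i^2}{p_i},\qquad v^*=\min_{\lambda\text{ exact}}v(\lambda).$$

**Corollary 5 (Sharp rate).** *For every exact $\lambda$,*
$$\tau_\Sigma(\epsilon)\le2+\frac{2\log(4N)}{\min\{p_i:\lambda_i\ne0\}}+\frac{16\sigma^2v(\lambda)}{\epsilon^2}.\tag{6}$$
*For $\lambda=u$, the right side also bounds $\tau_{\rm all}(\epsilon)$. With the other parameters fixed and $\epsilon$ sufficiently small, the minimax number of rounds is*
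$$\Theta\big(L\Delta\sigma^2v^*/\epsilon^4\big),$$
*with universal constants, and FedKrig attains it.*

Thus $v^*$ takes the place of the participation factor in (1). These results suggest two guidelines.

*Guideline A: Choose the least noisy combination of available clients that reproduces the global objective. It may put almost no weight on the rarest client.*

*Guideline B: Wait for all clients when the available ones show an unfamiliar pattern, and otherwise only at a few random steps.*

## 5 Two Participation Regimes

We apply the bounds to the profile used in the experiments of [1]: half of the clients always participate, and the others do so with probability $p_{\min}$. Objectives follow the mixture model (3). The comparison is analytical, and we report no experiments.

**The frequent clients span the data.** Suppose that $\bar\pi=\sum_i\lambda_i\pi_i$ for some unknown $\lambda$ supported on the frequent clients. Their average mixture may be far from $\bar\pi$, so simply dropping the rare clients would leave a bias. Theorem 1 and (6) give
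$$\mathbb ET=\tilde O\Big(\Big(\frac{L\Delta}{\epsilon^2}+N^2\Big)\Big(1+\frac{\sigma^2\|\lambda\|^2}{\epsilon^2}\Big)+\frac r{p_{\min}}\Big(1+\frac{\sigma^2}{N\epsilon^2}\Big)\Big).$$
When $\|\lambda\|^2=O(1/N)$, the $\epsilon^{-4}$ term is that of full participation. For small $p_{\min}$, it improves on (1) by a factor of order $1/p_{\min}$. The size $\sigma_g$ of the heterogeneity appears only inside logarithms.

**The rare clients hold data of their own.** Suppose instead that each half shares one objective and the two objectives differ. This idealizes the label swap in [1]. Exact weights must put total mass $1/2$ on each half, so
$$v^*=\frac1{2N}\Big(1+\frac1{p_{\min}}\Big).$$
By Corollary 5, no algorithm can remove the factor $1/p_{\min}$ from the leading term for this class.

## 6 Conclusion

A rare client limits the rate of training to the extent that the other clients cannot reproduce its gradients. The server need not know this extent in advance: $\tilde O(r)$ audits suffice, and that many are required.

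Our analysis has limits. It assumes smoothness only of $F$, so Theorem 3 does not rule out further gains when every $F_i$ is $L$-smooth. It does not cover local training steps. We have not optimized the constants or shown that the monitoring term in (5) is necessary.

## A Appendix

### A.1 Proof sketch, Theorem 1

- Concavity of $H_C(n)$ in $n$ lets the test detect unfamiliar points from the available clients alone (Lemma 1).
- Each audit at such a point increases a log-determinant, which limits the number of audits (Lemma 2).
- At familiar points, a large bias would make a random audit increase $V_C$. The informed weights bound the total increase, so the average bias is $O(\delta)$, with no loss in the rank (Lemmas 3 and 4).
- Only $O(\sqrt M)$ unfamiliar points escape the test, and smoothness limits their damage (Lemma 5).

### A.2 Proof sketch, Theorems 3 and 4

- A stationary point requires finding $K$ hidden directions in sequence (Lemma 6).
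- Clients observe each direction through Gaussian perturbations with covariance proportional to $\Sigma$. The information collected is proportional to $1/R_\Sigma(n)$, so each direction costs one waiting time (Lemma 7).
- Each direction needs only logarithmically many coordinates. A short chain therefore has low rank while remaining as hard, per link, as an unstructured instance.

---

# Supplementary Material

## B FedKrig, Upper bound

### B.1 Preliminaries

Let $\mathcal H_k$ be the history before step $k$. Put $J_k=J(w_k)$, $G_k=\|\nabla F(w_k)\|$, and $e_k=g_k-\nabla F(w_k)$. Smoothness and the step length give
$$G_1\le\sqrt{2L\Delta}\le\sqrt{2M}\,\delta,\qquad|G_{k+1}-G_k|\le\delta,\qquad G_k\le3M\delta.\tag{7}$$

**Sources of randomness.** Every poll uses new rounds, and its length depends only on participation. Given the counts, the observed columns of $\Xi=X-J_k$ are therefore independent and centered, with $\mathbb E\|\Xi_i\|^2\le\sigma^2/n_i$. Given $\mathcal H_k$, the law of a poll does not depend on the decision to run it. A *window* is an independent count vector from $\tau$ rounds. Its mean is $\tau p$.

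**Leverage.** For $n\in\mathbb R_+^N$,
$$x^\top H_C(n)x=\max_v\Big\{2x^\top v-v^\top Cv-m\sigma^2\sum_i\frac{v_i^2}{n_i}\Big\}.\tag{8}$$
The maximand is jointly concave in $(v,n)$. Hence
$$\ell_k(n)=\operatorname{tr}\big(J_kH_{C_k}(n)J_k^\top\big)$$
is concave in $n$. Dropping the term in $C$ from (8) also gives $H_C(n)\preceq\operatorname{diag}(n)/(m\sigma^2)$.

Set $\kappa=25000$. Step $k$ is *unfamiliar* if $\mathbb P(\ell_k(n)>\kappa\mid\mathcal H_k)>1/20$ for a window $n$, and *familiar* otherwise. It is *informative* if $\ell_k(\tau p)\ge1$. By Jensen's inequality, unfamiliar steps are informative.

**Audit noise.** For the noise $\Xi$ of an audit and any $n\in\mathbb R_+^N$, let
$$\nu(n)=\frac1{m\sigma^2}\sum_in_i\|\Xi_i\|^2 .$$
The bound on $H_C$ and Cauchy–Schwarz give, for $\lambda$ supported where $n$ is,
$$\operatorname{tr}(\Xi H_C(n)\Xi^\top)\le\nu(n),\qquad\|\Xi\lambda\|^2\le\nu(n)\,m\sigma^2\sum_i\frac{\lambda_i^2}{n_i}.\tag{9}$$
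For $Y\sim\mathrm{Bin}(t,p_i)$,
$$\mathbb E\frac1{\max(1,Y)}\le\mathbb E\frac2{1+Y}\le\frac2{tp_i}.\tag{10}$$
An audit lasts at least $N\tau$ rounds and hears from every client, so $\mathbb E\|\Xi_i\|^2\le2\sigma^2/(N\tau p_i)$. For an independent window $n$, this bound and the stopping rule yield
$$\mathbb E\nu(n)=\mathbb E\nu(\tau p)\le2/m,\qquad\mathbb E\|\Xi u\|^2\le\delta^2.\tag{11}$$

### B.2 Supporting Lemmas

**Lemma 1 (Accuracy of the test).** *If the test is run at a non-informative step, it raises an alarm with probability at most $1/(20M)$. If it is run at an unfamiliar step, it fails to raise one with probability at most $1/(20M)$.*

*Proof.* Condition on $\mathcal H_k$. Consider one test poll $(n,X)$ and write $H=H_{C_k}(n/b)$. The test statistic is $\|XH^{1/2}\|_F^2$, and
$$\mathbb E\big[\|\Xi H^{1/2}\|_F^2\mid n\big]\le\frac N{bm}\le1.$$
At a non-informative step, concavity bounds the mean of the statistic by $\ell_k(\tau p)+1<2$. It therefore exceeds $400$ with probability at most $1/200$.

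At an unfamiliar step, write $n$ as a sum of $b$ independent windows. Let $\phi\in[0,1]$ be the fraction of them with $\ell_k>\kappa$. Since $\mathbb E\phi>1/20$, we have $\mathbb P(\phi\ge1/40)\ge1/40$. On this event, concavity gives $\ell_k(n/b)\ge\kappa/40=25^2$.

Given $n$, we have $\|\Xi H^{1/2}\|_F\le2$ with probability at least $3/4$. The statistic is thus at least $23^2>400$ with probability at least $3/160$.

The two probabilities lie on opposite sides of $1/100$, at distance at least $1/200$. Hoeffding's inequality bounds each error by $e^{-Q/20000}\le1/(20M)$. ∎

**Lemma 2 (Number of audits).** *Let $A$ count all audits, and let $A'$ count those at informative steps. Then $\mathbb EA\le2m$ and $\mathbb EA'\le m$.*

*Proof.* Let $\Psi(C)=\log\det\big(I+\frac\tau{m\sigma^2}P^{1/2}CP^{1/2}\big)$. With $\bar H=H_{C_k}(\tau p)$, an audit increases $\Psi$ by
$$\log\det(I+X\bar HX^\top)\ge\log\big(1+\|X\bar H^{1/2}\|_F^2\big).$$
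By (11), $\nu(\tau p)\le1/4$ with probability at least $1/2$. At an informative step, (9) then gives $\|X\bar H^{1/2}\|_F\ge1/2$. The expected increase is at least $\frac12\log\frac54>\frac1{10}$, so $\mathbb E\Psi(C_{M+1})\ge\mathbb EA'/10$.

For the reverse bound, split
$$X=\big(J_k-\nabla F(w_k)\mathbf 1^\top\big)+\nabla F(w_k)\mathbf 1^\top+\Xi .$$
By (2) and (7),
$$C_{M+1}\preceq3A\big(\Sigma+9M^2\delta^2\mathbf 1\mathbf 1^\top\big)+3\sum_{\text{audits}}\Xi^\top\Xi .$$
On positive semidefinite matrices, $f(B)=\log\det(I+B)$ is monotone and subadditive, with $f(B)\le\operatorname{tr}B$ and $f(tB)\le(1+t)f(B)$. Hence
$$\Psi(C_{M+1})\le(1+3A/m)\gamma+3\sum_{\text{audits}}\nu(\tau p).$$
Using (11), $\gamma\ge1$, and $m\ge400\gamma$, we obtain
$$\mathbb EA'\le10\gamma+\frac{90\gamma}m\,\mathbb EA\le\frac m{40}+\frac9{40}\,\mathbb EA .$$
Every other audit comes from the coin or from an alarm at a non-informative step. Lemma 1 thus gives $\mathbb EA\le m+1+\mathbb EA'$. Since $A\le M$ is bounded, the two inequalities can be combined, and they imply the claim. ∎

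**Lemma 3 (Cost of a prediction error).** *For all $C\succeq0$, $n$, and $X$,*
$$\|X(\lambda_C(n)-u)\|^2\le\big(1+\operatorname{tr}(XH_C(n)X^\top)\big)\big(V_{C+X^\top X}(n)-V_C(n)\big).$$

*Proof.* Let $z=X(\lambda_C(n)-u)$, let $\ell=\operatorname{tr}(XH_C(n)X^\top)$, and let $v$ be the new minimizer minus the old one. Put
$$a^2=v^\top Cv+m\sigma^2\sum_iv_i^2/n_i .$$
Expanding (4) around its minimizer shows that the increase in value equals $a^2+\|z+Xv\|^2$. Since $\|Xv\|\le\sqrt\ell\,a$, we have $\|z\|\le\|z+Xv\|+\sqrt\ell\,a$. Cauchy–Schwarz concludes. ∎

**Lemma 4 (Error at familiar steps).** *There are $\mathcal H_k$-measurable $\varepsilon_k\ge0$ with $\sum_k\mathbb E\varepsilon_k\le1200M\delta$ such that, at every familiar step,*
$$\mathbb E\big[\min\{\|e_k\|,G_k\}\,\mathbb 1\{\text{no audit}\}\mid\mathcal H_k\big]\le G_k/10+\varepsilon_k .$$

*Proof.* If $m\ge M$, every step is audited, so assume $m<M$. Let $\mathcal G=\{n:R_\Sigma(n)\le\delta^2\}$. Since $\tau\ge20\tau_\Sigma(\delta)$, Markov's inequality shows that a window lies in $\mathcal G$ with probability at least $19/20$. Averaging over an independent window, define
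$$U_k=\mathbb E_n\big[V_{C_k}(n)\,\mathbb 1_{\mathcal G}(n)\big].$$
This sequence is nondecreasing and starts at zero.

*Bounding the potential.* For $n\in\mathcal G$, let $\lambda^*$ attain $R_\Sigma(n)$. By (2), $\|J(w)(\lambda^*-u)\|\le\delta$ for every $w$. By (9), each audit satisfies
$$\|X(\lambda^*-u)\|^2\le3\big(\delta^2+m\nu(n)\delta^2+\|\Xi u\|^2\big),$$
and the right side has conditional mean at most $12\delta^2$ by (11). Inserting $\lambda^*$ in (4) and using Lemma 2 gives
$$\mathbb EU_{M+1}\le m\delta^2+12\delta^2\,\mathbb EA\le25m\delta^2.\tag{12}$$
Let $d_k$ be the expected increase of $U_k$, given $\mathcal H_k$, if step $k$ were audited. An audit has conditional probability at least $m/M$, so
$$\sum_k\mathbb Ed_k\le\frac Mm\,\mathbb EU_{M+1}\le25M\delta^2.\tag{13}$$

*Bounding the error.* Condition on $\mathcal H_k$ at a familiar step. The event
$$\mathcal G_k=\{n\in\mathcal G:\ell_k(n)\le\kappa\}$$
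has probability at least $9/10$. Its complement contributes at most $G_k/10$.

For $n\in\mathcal G_k$, put $\lambda=\lambda_{C_k}(n)$. Introduce an independent, hypothetical audit $X=J_k+\Xi$. Lemma 3 and (9) bound the bias by
$$\|J_k(\lambda-u)\|\le\sqrt{(1+2\kappa+2\nu(n))\big(V_{C_k+X^\top X}(n)-V_{C_k}(n)\big)}+\sqrt{\nu(n)V_{C_k}(n)}+\|\Xi u\|.$$
The noise of the ordinary poll has conditional variance at most $\sigma^2\sum_i\lambda_i^2/n_i\le V_{C_k}(n)/m$. By Cauchy–Schwarz and (11), the contribution of $\mathcal G_k$ is at most
$$\varepsilon_k=\sqrt{(2\kappa+2)d_k}+3\sqrt{U_k/m}+\delta .$$
Finally, (12) and (13) give $\sum_k\mathbb E\varepsilon_k\le(5\sqrt{2\kappa+2}+16)M\delta\le1200M\delta$. ∎

Call a step *missed* if it is unfamiliar and not audited. Let $M'$ be the first step by which more than $\sqrt M$ steps have been missed, or $M$ if there is none. The event $\{k\le M'\}$ is determined by $\mathcal H_k$.

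**Lemma 5 (Missed steps).** *We have $\mathbb P(M'<M)\le1/20$ and*
$$\sum_{k\le M',\ k\text{ missed}}G_k\le\frac1{10}\sum_{k\le M'}G_k+43M\delta .$$

*Proof.* If $q=1$, Lemma 1 bounds the expected number of missed steps by $1/20$. If $q<1$, each unfamiliar step is audited with probability at least $q/2$, and such audits count toward $A'$. The expected number of unfamiliar steps is then at most $2m/q=\sqrt M/20$. Markov's inequality gives the first claim.

Let $B\le2\sqrt M$ count the missed steps up to $M'$. We may assume $B\ge1$, and we set $h=10B$. For $k\le M'$, (7) gives
$$G_k\le\frac1h\sum_{j\le M'}G_j+G_1+h\delta .$$
Indeed, if $k\ge h$, compare $G_k$ with the average of $G_{k-h+1},\dots,G_k$. Otherwise, compare it with $G_1$. Sum over the missed steps and use $BG_1+10B^2\delta\le43M\delta$. ∎

### B.3 Proof of Theorem 1

For $g_k\ne0$, the inner product $\langle\nabla F(w_k),g_k/\|g_k\|\rangle$ is at least $\|g_k\|-\|e_k\|\ge G_k-2\|e_k\|$. It is also at least $-G_k$. Smoothness therefore gives
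$$F(w_{k+1})\le F(w_k)-\frac\delta L\big(G_k-2\min\{\|e_k\|,G_k\}\big)+\frac{\delta^2}{2L},$$
which also holds when $g_k=0$. Summing, and using $L\Delta\le M\delta^2$,
$$\sum_{k\le M'}G_k\le\frac32M\delta+2\sum_{k\le M'}\min\{\|e_k\|,G_k\}.$$
Let $\Gamma=\mathbb E\sum_{k\le M'}G_k$. We bound audited steps by (11), unaudited familiar steps by Lemma 4, and missed steps by Lemma 5:
$$\Gamma\le\tfrac32M\delta+2\Big(M\delta+\tfrac\Gamma{10}+1200M\delta+\tfrac\Gamma{10}+43M\delta\Big).$$
Thus $\Gamma\le4200M\delta$, and
$$\mathbb P\big(\|\nabla F(\hat w)\|>\epsilon\big)\le\mathbb P(M'<M)+\frac\Gamma{M\epsilon}\le\frac1{10}.$$

Ordinary steps use at most $M\tau$ rounds. In expectation, tests use $MqQb\tau\le40\sqrt M\,Q(N+m)\tau$ rounds, and audits use at most $2m(N\tau+\tau_{\rm all}(\delta))$. Since $\sqrt M\,Q(N+m)\le M+Q^2(N+m)^2$, we obtain (5). ∎

### B.4 Proof of Corollary 2

In stage $j=1,2,\dots$, try every pair of powers of two $\tau,m\le2^j$, each for at most $2^j$ rounds. Check the output of each completed run with $2j+1$ new polls, each stopped when $R_{\rm all}\le\delta^2$. Accept the output if a majority of these polls have $\|Xu\|\le3\epsilon/2$.

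One poll errs by more than $\epsilon/2$ with probability at most $1/400$. A majority therefore errs with probability at most $100^{-j}/200$. Summing over the $(j+1)^2$ candidates of every stage gives less than $0.01$. Outside this event, an accepted point is $2\epsilon$-stationary.

Rounding the admissible parameters to powers of two changes (5) only by a constant factor. Once $2^j$ exceeds a suitable multiple of $W$, Theorem 1 and Markov's inequality show that each stage accepts with probability at least $3/4$. Stage $j$ has expected cost $O(j^22^j+j^3\tau_{\rm all}(\delta))$. Summing these costs proves the claim. ∎

## C Lower bounds

### C.1 The hard instance

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/3,\infty)$. The function $\tilde\psi(y)=\psi(4y/3)$ equals $0$ for $y\le3/16$ and $1$ for $y\ge1/4$.

Write $x=(x_1,\dots,x_K)\in(\mathbb R^D)^K$ and $\rho(z)=z/\sqrt{1+\|z\|^2}$. Given $\theta_1,\dots,\theta_K\in\mathbb R^D$, set $y_0=1$ and $y_j=\langle\theta_j,\rho(x_j)\rangle$. Define
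$$h(x)=\frac{\|x\|^2}8-\sum_{j=1}^K\psi(y_{j-1})(2+y_j),$$
$$\chi_j(x)=\psi(y_{j-1})\prod_{l\ge j}\big(1-\tilde\psi(y_l)\big),\qquad\varphi_j(x)=\chi_j(x)\rho(x_j).$$

**Lemma 6 (Properties of the chain).** *There are universal constants $L_0,g_0,b_0>0$ such that, if $3/4\le\|\theta_j\|\le2$ for all $j$:*

*(a) $h$ is $L_0$-smooth and $h(0)-\inf h\le4K$;*

*(b) $\|\nabla h(x)\|\ge g_0$ whenever $y_K<1/3$;*

*(c) at each $x$, at most one $\varphi_j$ has a nonzero Jacobian, and its operator norm is at most $b_0$.*

*Proof.* (a) As a function of $y\in[-2,2]^K$, the sum in $h$ lies in $[0,4K]$. It has bounded partial derivatives and a tridiagonal Hessian with bounded entries. Each $y_j$ depends only on its own block and has bounded first and second derivatives. The chain rule gives the claim.

(b) Let $j$ be the first index with $y_j<1/3$. Then $\psi(y_{j-1})=1$, and
$$\nabla_{x_j}h=x_j/4-a\,s\,\big(\theta_j-y_j\rho(x_j)\big),$$
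where $s=(1+\|x_j\|^2)^{-1/2}$ and $1\le a\le1+4\|\psi'\|_\infty$.

This expression cannot vanish when $y_j\le1/3$. If it did, $x_j$ would be parallel to $\theta_j$, and hence $x_j=4as^3\theta_j$. Then $\|\rho(x_j)\|=y_j/\|\theta_j\|\le4/9$, so $s^2=1-\|\rho(x_j)\|^2\ge3/4$. But then $\|\rho(x_j)\|=4as^4\|\theta_j\|>1$, a contradiction.

The norm of the expression depends only on $a$ and on the pair $(x_j,\theta_j)$ up to rotation, so we may work in the plane. It tends uniformly to infinity with $\|x_j\|$. Compactness gives a universal positive lower bound.

(c) If $\chi_j>0$, then $j-1$ is the last index with $y_{j-1}\ge1/4$. So at most one $\chi_j$ is positive. Each of the others is at its minimum value $0$ and has zero gradient.

Since $\tilde\psi\ge0$, we have $(\tilde\psi')^2\le2\|\tilde\psi''\|_\infty\tilde\psi$. Therefore
$$\|\nabla_y\chi_j\|^2\le\|\psi'\|_\infty^2+2\|\tilde\psi''\|_\infty\sum_{l\ge j}\tilde\psi(y_l)\prod_{l'\ge j,\ l'\ne l}\big(1-\tilde\psi(y_{l'})\big).$$
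The sum is the probability of exactly one success in independent trials, so it is at most $1$. The bounds $\|\rho\|\le1$ and $\|\nabla\rho\|\le1$ conclude. ∎

Set
$$\alpha=2\epsilon/g_0,\qquad s_0=\alpha L_0/L,\qquad\zeta=3b_0\alpha,\qquad\epsilon'=32\zeta .$$
Draw independent vectors $\theta_j\sim\mathcal N(0,I/D)$ and independent $D\times N$ matrices $W_j$ with i.i.d. $\mathcal N(0,1/D)$ entries. Let $z_{ij}$ be column $i$ of $W_j\Sigma^{1/2}/\zeta$. Since $\Sigma\mathbf 1=0$, we have $\sum_iz_{ij}=0$.

Start at $w_1=0$. When queried at $w=s_0x$, client $i$ returns the $w$-gradient of
$$\alpha s_0\Big[h(x)-\sum_j\langle z_{ij}+\xi_j,\varphi_j(x)\rangle\Big],\tag{14}$$
with fresh independent $\xi_j\sim\mathcal N(0,\sigma^2I/(\zeta^2D))$. Its objective $F_i$ is (14) with $\xi=0$, so $F(w)=\alpha s_0h(w/s_0)$.

Suppose the norm condition of Lemma 6 holds. Then $F$ is $L$-smooth, the variance is at most $\sigma^2$, and the initial gap is at most $\Delta$ provided $K\le g_0^2L\Delta/(16L_0\epsilon^2)$. Moreover, for all $v$ and $w$,
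$$\Big\|\sum_iv_i(\nabla F_i-\nabla F)\Big\|^2\le\frac19\max_j\|W_j\Sigma^{1/2}v\|^2.\tag{15}$$

### C.2 Time needed to traverse the chain

**Lemma 7.** *Let $T<K\tau_\Sigma(\epsilon')/4$ and $D\ge128\log(20K(T+5))$. For any $T$-round algorithm, the following hold together with probability at least $0.45$: the norm condition of Lemma 6 is satisfied; the output has $\|\nabla F\|\ge2\epsilon$; and, if $D\ge N$, all $\|W_j\|\le3$.*

*Proof.* *Stages.* Let $t_0=0$. Let $t_j$ be the first time at which the counts from rounds $t_{j-1}+1,\dots,t_j$ satisfy $R_\Sigma\le\epsilon'^2$. These rounds form stage $j$. The stage lengths are i.i.d. and depend only on participation.

Let $\bar t$ be the smallest integer with $\mathbb P(t_1>\bar t)\le1/2$. Since $R_\Sigma$ is nonincreasing in the counts, $\mathbb P(t_1>l\bar t)\le2^{-l}$, and so $\tau_\Sigma(\epsilon')\le2\bar t$. Each stage lasts at least $\bar t$ rounds with probability greater than $1/2$. Consequently, with probability at least $1/2$,
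$$t_K\ge K\bar t/2>T .$$
Fix a participation sequence with this property, and treat the output as query $T+1$.

*A simulated run.* During stage $j$, answer queries using (14) with $\psi(y_l)$ and $\tilde\psi(y_l)$ replaced by zero for all $l\ge j$. This answer equals the true one whenever $y_l<3/16$ for all $l\ge j$.

After the replacement, $\chi_j=\psi(y_{j-1})$. The simulated answer therefore depends on the random variables of blocks $j,\dots,K$ only through
$$o=\theta_j+z_{ij}+\xi_j .$$
Let $\mathcal F_j$ be generated by the algorithm's seed, all variables of blocks before $j$, and the observations $o$ from rounds strictly between $t_{j-1}$ and $t_j$. Every simulated query made up to round $t_j$ is $\mathcal F_j$-measurable.

*The posterior.* Let $n$ count these observations and let $S$ be its support. In each coordinate, the clients' average observations equal that coordinate of $\theta_j$ plus Gaussian noise with covariance
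$$\big(\Sigma_{SS}+\sigma^2\operatorname{diag}(1/n_i)_{i\in S}\big)/(\zeta^2D).$$
The ratio of the data precision to the prior precision is thus
$$\iota=\zeta^2\,\mathbf 1^\top\big(\Sigma_{SS}+\sigma^2\operatorname{diag}(1/n_i)_{i\in S}\big)^{-1}\mathbf 1=\frac{\zeta^2}{R_\Sigma(n)}<2^{-10},$$
with $\iota=0$ if $S$ is empty. Hence $\theta_j=\mu+\theta'$, where $\mu\sim\mathcal N\big(0,\frac{\iota}{1+\iota}\frac ID\big)$ is $\mathcal F_j$-measurable and $\theta'\sim\mathcal N\big(0,\frac1{1+\iota}\frac ID\big)$ is independent of $\mathcal F_j$.

Gaussian concentration gives $\|\mu\|\le1/16$, except with probability $e^{-D/2}$. For each query up to round $t_j$, it gives $\langle\theta',\rho(x_j)\rangle<1/8$, except with probability $e^{-D/128}$. Together, these imply $y_j<3/16$.

The events $\|\theta_j\|<3/4$ and $\|\theta_j\|>2$ each have probability at most $e^{-D/128}$. So does $\|W_j\|>3$ when $D\ge N$. The total probability of all these exceptions is at most $K(T+5)e^{-D/128}\le1/20$.

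Outside them, the true and simulated runs coincide, by induction on rounds. The output has $y_K<3/16$, so Lemma 6(b) gives $\|\nabla F\|\ge\alpha g_0=2\epsilon$. ∎

### C.3 Proof of Theorem 3

Choose $c$ large enough that $c\epsilon\ge2\epsilon'$ and that $K$ satisfies the gap condition. Then $T<K\tau_\Sigma(\epsilon')/4$. Apply Lemma 7 with $D\ge N$. On its event, (15) implies (2), so the instance is admissible and the algorithm fails. Averaging over $(\theta_j,W_j)_j$ gives a fixed admissible instance on which the failure probability is at least $0.45$. ∎

### C.4 Proof of Theorem 4

Use the construction with $\Sigma=4N^2\epsilon'^2(I-\mathbf 1u^\top)$. If $R_\Sigma(n)\le\epsilon'^2$, the minimizing weights satisfy $\|\lambda-u\|\le1/(2N)$. All of them are then at least $1/(2N)$, so $R_{\rm all}(n)\le4\epsilon'^2$. It follows that
$$\tau_\Sigma(\epsilon')\ge\tau_{\rm all}(2\epsilon')\ge\tau_{\rm all}(c\epsilon).$$

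Apply Lemma 7 with $D=\lceil128\log(20K(T+5))\rceil$. Since $K\le r$ and $T\le r\,\tau_{\rm all}(c\epsilon)$, a large enough $c$ ensures $r':=KD\le r$. By (15), the instance satisfies (2) with
$$\hat\Sigma=\frac19\sum_j\Sigma^{1/2}W_j^\top W_j\Sigma^{1/2},$$
which has rank at most $r'$. Its expected trace is $K\operatorname{tr}\Sigma/9$, so its trace is $O(rN^3\epsilon^2)$ with probability at least $0.99$.

Now let $S_0$ be a set of $N_0\ge2r+2$ clients that always participate. Stack the $W_j$ into an $r'\times N$ matrix $\bar W$. Let $E$ be the space of zero-sum vectors supported on $S_0$, and put $a=\mathbf 1_{S_0}/N_0-u$. Then $a\perp E$ and $\|a\|^2\le1/N_0$. In particular, $\bar Wa$ is independent of the restriction of $\bar W$ to $E$.

Let $v\in E$ be the shortest solution of $\bar Wv=-\bar Wa$. Since $\dim E=N_0-1$, the inverse Wishart mean gives
$$\mathbb E\|v\|^2=\|a\|^2\,\frac{r'}{N_0-r'-2}\le\frac1{N_0}.$$
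The weights $\lambda=\mathbf 1_{S_0}/N_0+v$ sum to one and satisfy $\bar W(\lambda-u)=0$, hence $\hat\Sigma\lambda=0$. With probability at least $0.9$, they also satisfy $\|\lambda\|^2\le11/N_0$. On that event,
$$R_{\hat\Sigma}(n^{(t)})\le\frac{11\sigma^2}{N_0t}\qquad\text{for all }t,$$
which gives the stated bound on $\tau_{\hat\Sigma}$.

All required events hold together with probability at least $0.45-0.01-0.1>1/3$. Averaging gives a fixed instance. ∎

## D Proof of Corollary 5

For exact $\lambda$, take
$$t=\Big\lceil\frac{\log(4N)}{\min\{p_i:\lambda_i\ne0\}}+\frac{8\sigma^2v(\lambda)}{\epsilon^2}\Big\rceil .$$
Within $t$ rounds, every client in the support of $\lambda$ reports, except with probability $1/4$. By (10) and Markov's inequality, $\sigma^2\sum_i\lambda_i^2/\max(1,n_i)\le\epsilon^2$, except with probability $1/4$. Each block of $t$ rounds thus succeeds with probability at least $1/2$, so the expected wait is at most $2t$. This proves (6) and the bound on $\tau_{\rm all}$.

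As $\epsilon\to0$, the last two terms of (5) are $O(\epsilon^{-2}\log^4(1/\epsilon))$. By (6), the first is $O(L\Delta\sigma^2v^*/\epsilon^4)$.

For the lower bound, observe that
$$\frac1{R_\Sigma(n)}=\max_z\Big\{2\,\mathbf 1^\top z-z^\top\Sigma z-\sigma^2\sum_i\frac{z_i^2}{n_i}\Big\}$$
is concave in $n$. The inequalities of Markov and Jensen give
$$\mathbb P\big(R_\Sigma(n^{(t)})\le\eta^2\big)\le\eta^2/R_\Sigma(tp).$$
Moreover,
$$t\,R_\Sigma(tp)=\min_{\mathbf 1^\top\lambda=1}\big\{t\,\lambda^\top\Sigma\lambda+\sigma^2v(\lambda)\big\}\ \longrightarrow\ \sigma^2v^*\qquad(t\to\infty),$$
because the minimizers are bounded and their limit points are exact.

For small $\eta$ and $t=\lfloor\sigma^2v^*/(4\eta^2)\rfloor$, the probability above is therefore at most $1/2$. Hence $\tau_\Sigma(\eta)\ge\sigma^2v^*/(8\eta^2)$. Theorem 3 with $\eta=c\epsilon$ completes the proof. ∎
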